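# A Spectral Radius Determines the Safe Stepsizes of Asynchronous Nonconvex Projected Block Coordinate Descent on Every Network, up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ubl and Hale showed that partially asynchronous projected block coordinate descent converges when each agent computes its stepsize from its own coupling constants and link delays. We determine how much their rule can be improved on any given network. Call fixed stepsizes *safe* if they guarantee convergence for all constrained nonconvex problems and all schedules that satisfy the standing assumptions with the given constants and delays. A spectral radius $\rho$ decides safety up to an absolute constant: $\rho<2$ is sufficient and $\rho\le1240$ is necessary. Hence on no network can even a central planner safely raise the harmonic mean of the stepsizes by a factor above 620. For diagonally dominant coupling constants, the factor tends to 1 as the weighted mean delay grows. The counterexamples are quadratics over polytopes with blocks of dimension at most four. If delays are constant and no agent idles, the largest possible gain over networks with delays at most $B$ is instead of order $\sqrt{\log B}$.

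## I. Introduction

Agents that optimize with outdated information must take short steps. Classical analyses [2], [3] and their successors [4], [5] shorten every agent's step according to the worst delay in the network. Ubl and Hale [1] replaced this by the local rule

$$\gamma_i<\gamma_i^*:=\frac{2}{\sum_j L_{ij}(1+D_{ij}+D_{ji})}.\tag{1}$$

Here $L_{ij}$ is the Lipschitz constant of block $i$ of the gradient with respect to block $j$, and $D_{ij}$ bounds the age of agent $i$'s copy of block $j$.

Rule (1) adds up the worst-case effects of all links. One bad network would show that the formula cannot be improved everywhere, but it could still be very conservative elsewhere. For example, links with very different delays excite oscillations at different frequencies, so their effects need not add.

In this paper we show that they do add in the worst case, up to an absolute constant, for every choice of $L$ and $D$. The frequency argument is nevertheless correct for constant delays without idling. Under that restriction we give networks on which all stepsizes in (1) can be multiplied by a factor of order $\sqrt{\log B}$, and we show that this order is the largest possible. We also show that a rule that ignores outgoing delays must, in the worst case, depend quadratically on incoming ones.

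Related work on heterogeneous delays gives sufficient conditions. Even, Hendrikx, and Massoulié [6] obtain local conditions for randomized coordinate descent on strongly convex functions. Building on [7], they also give a spectral condition for the mean dynamics of delayed gossip. The negative results we know of concern particular examples or problem families [2], [8], [9]. To our knowledge, none gives a necessary condition that matches a sufficient one on every network.

Section II gives the model and Section III the main results. Section IV presents the example with constant delays, and Section V concludes. The counterexamples are constructed in the appendices.

## II. Problem Statement and Preliminaries

### A. Problem Statement and Assumptions

A *network* is a pair of $N\times N$ matrices $(L,D)$. The matrix $L$ is symmetric and nonnegative, with no zero row. The entries of $D$ are nonnegative integers, with $D_{ij}=0$ if $i=j$ or $L_{ij}=0$. We write

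$$R_{ij}=D_{ij}+D_{ji},\qquad M_{ij}=L_{ij}(1+R_{ij}),\qquad B=\max\{1,\max_{i,j}D_{ij}\}.$$

The agents minimize a continuously differentiable function $f$ over $X=X_1\times\dots\times X_N$. Agent $i$ owns the block $x_i\in X_i\subseteq\mathbb R^{n_i}$. Let $\Pi$ denote Euclidean projection, let $r(x)=\|x-\Pi_X[x-\nabla f(x)]\|$, and let $X^*=\{x\in X:r(x)=0\}$. Our assumptions are those of [1], regrouped.

**Assumption 1.** Each $X_i$ is nonempty, closed, and convex. On $X$, the function $f$ is bounded below and $\|\nabla_if(x)-\nabla_if(y)\|\le\sum_jL_{ij}\|x_j-y_j\|$.

**Assumption 2.** For each $\alpha$ there are $\delta,\kappa>0$ such that $\operatorname{dist}(x,X^*)\le\kappa r(x)$ whenever $x\in X$, $f(x)\le\alpha$, and $r(x)\le\delta$. Distances between distinct points of $X^*$ are bounded away from zero.

### B. Algorithm Setup

**Algorithm 1.** All agents start from the same $x(0)\in X$. At each time $t$ in a set $T^i$, agent $i$ computes

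$$x_i(t+1)=\Pi_{X_i}\big[x_i(t)-\gamma_i\nabla_if(\hat x^i(t))\big],\qquad \hat x^i_j(t)=x_j(\tau_{ij}(t)).$$

At other times $x_i(t+1)=x_i(t)$.

**Assumption 3.** For $t\in T^i$ we have $\max\{0,t-D_{ij}\}\le\tau_{ij}(t)\le t$. For some integer $G_i$, the set $T^i$ meets every interval of $G_i+1$ consecutive times.

A schedule is *steady* if every agent updates at every time and $\tau_{ij}(t)=\max\{0,t-d_{ij}\}$ for constants $0\le d_{ij}\le D_{ij}$.

A vector $\gamma>0$ is *safe* if $x(t)$ converges to a point of $X^*$ for all block dimensions, problems, initial points, and schedules satisfying Assumptions 1–3. It is *steady-safe* if this holds for all steady schedules.

**Problem 1.** Given a network, determine its safe stepsize vectors.

Let $\Gamma=\operatorname{diag}(\gamma)$ and $E(v)=\sum_iv_i^2/\gamma_i$. Since $M$ is symmetric and nonnegative, the spectral radius of $\Gamma M$ is

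$$\rho(\gamma)=\sup_{v>0}\ v^TMv/E(v).$$

At $\gamma=\gamma^*$ every row of $\Gamma M$ sums to 2, so $\rho(\gamma^*)=2$.

## III. Convergence and Nonconvergence Results

### A. A Sufficient Condition

The first theorem is the argument of [1], with Cauchy–Schwarz in place of Young's inequality.

**Theorem 1.** If $\rho(\gamma)<2$, then $\gamma$ is safe.

*Proof.* Put $s(t)=x(t+1)-x(t)$, with $s(t)=0$ for $t<0$. Each update satisfies

$$\langle s_i(t),\nabla_if(\hat x^i(t))\rangle\le-\|s_i(t)\|^2/\gamma_i.\tag{2}$$

Integrating the gradient along $s(t)$ therefore bounds $f(x(t+1))-f(x(t))$ by

$$\sum_i\Big[-\frac{\|s_i(t)\|^2}{\gamma_i}+\|s_i(t)\|\sum_jL_{ij}\Big(\frac{\|s_j(t)\|}2+\sum_{k=1}^{D_{ij}}\|s_j(t-k)\|\Big)\Big].$$

Let $\sigma_i=(\sum_{t<T}\|s_i(t)\|^2)^{1/2}$. Summing over $t<T$ and applying Cauchy–Schwarz gives

$$f(x(T))-f(x(0))\le-E(\sigma)+\tfrac12\sigma^TM\sigma.\tag{3}$$

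Since $\rho(\gamma)<2$ and $f$ is bounded below, $s$ is square summable.

The rest of the proof uses only square summability. By (3), $f(x(t))$ is bounded above. Agent $i$ updates during $[t,t+G_i]$ with a local copy equal to $x(t)+o(1)$. Hence $x_i(t)-\Pi_{X_i}[x_i(t)-\gamma_i\nabla_if(x(t))]\to0$. Replacing $\gamma_i$ by 1 multiplies the norm of this residual by at most $\max\{1,1/\gamma_i\}$ [3, Lemma 3.1], so $r(x(t))\to0$. The error bound gives $\operatorname{dist}(x(t),X^*)\to0$. Separation and $s(t)\to0$ then give convergence. ∎

### B. A Necessary Condition on Every Network

A *trap* for $\gamma$ consists of:

- a quadratic $f(x)=\frac12x^THx+b^Tx$, with $H$ symmetric and $\|H_{ij}\|\le L_{ij}$;
- polytopes $X_i$ with $n_i\le4$, and a point $x(0)\in X$;
- a schedule satisfying Assumption 3, with $G_i\le B$ and each $\tau_{ij}$ nondecreasing.

We require that $x(t)$ fail to converge, even after any sufficiently small perturbation of $b$ and of $x(0)\in X$. A trap is *steady* if its schedule is.

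**Lemma 1.** If $\gamma$ has a trap, it is not safe. If it has a steady trap, it is not steady-safe.

*Proof.* Assumption 1 is immediate. The error bound holds for every quadratic on a polyhedron that has a stationary point [10]. It remains to perturb $b$ so that $X^*$ is finite.

A stationary point in the relative interior of a face of $X$ is a critical point of $f$ on the affine hull of that face. If the restricted Hessian is nonsingular, there is at most one such point. Otherwise there is none, unless $b$ lies in a proper affine subspace. Since $X$ has finitely many faces, $X^*$ is finite for almost every $b$. ∎

The next two lemmas list the inequalities forced by our counterexamples.

**Lemma 2.** Suppose that $\gamma$ has no steady trap.

(a) The spectral radius of $\Gamma L$ is at most 2. In particular, $v^TLv\le2E(v)$ for all $v$, and $\gamma_i\sum_j\gamma_jL_{ij}^2\le4$ for all $i$.

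(b) For every $i$ and every integer $R\ge4$, we have $\gamma_i\sum_{j:R_{ij}\ge R}\gamma_jL_{ij}^2\le16/R^2$.

(c) Let $v>0$, and let $h$ be a real symmetric matrix with $|h_{ij}|\le L_{ij}$ and with $(hv)_i<0$ for every nonzero row $i$. For all integers $0\le d_{ij}\le D_{ij}$,

$$\sum_{i,j}h_{ij}(1+d_{ij})v_iv_j\le E(v).$$

*Proof.* See Appendix I. ∎

Define $\Lambda_i=\big(\gamma_i\sum_j\gamma_jL_{ij}^2R_{ij}^2\big)^{1/2}$.

**Lemma 3.** If $\gamma$ has no trap, then $\Lambda_i\le610$ for every $i$.

*Proof.* See Appendix II. ∎

Lemma 3 is the main step, because it makes all delay scales at one agent act together. The following lemma reduces an arbitrary network to this single-agent bound.

**Lemma 4.** If $\gamma$ has no steady trap, then $\rho(\gamma)\le20+2\max_i\Lambda_i$.

*Proof.* Fix $v>0$. A *link* is a pair $\{i,j\}$ with $i\ne j$ and $L_{ij}>0$. Give each link and each loop $\{i,i\}$ the weight $w_{ij}=L_{ij}v_iv_j$. Sort them all by decreasing weight, putting loops first in ties. This also orders the items incident to each agent.

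Call a link *leading* if it is first at one of its endpoints. Every other link has an immediate predecessor at each endpoint. Color the non-leading links greedily with three colors so that none has the color of one of its two predecessors.

Let $P$ be a color class. At each agent, taking predecessors maps the links of $P$ injectively to items outside $P$ of at least the same weight. For $\epsilon\in(0,1)$, put $h=(1-\epsilon)L$ and $d=D$ on $P$, and put $h=-L$ and $d=0$ elsewhere. Then $hv<0$. Letting $\epsilon\to0$ in Lemma 2(c) gives

$$\sum_{e\in P}w_eR_e\le E(v)+v^TLv\le3E(v).$$

Since $v^TMv=v^TLv+2\sum_ew_eR_e$, summing over the three colors yields

$$v^TMv\le20E(v)+2\sum_{e\text{ leading}}w_eR_e.\tag{4}$$

Let $\{j,\pi(j)\}$ be the first item at agent $j$. By Cauchy–Schwarz, the last sum is at most

$$\sum_jL_{j\pi(j)}R_{j\pi(j)}v_jv_{\pi(j)}\le E(v)^{1/2}\Big(\sum_iv_i^2\sum_{j:\pi(j)=i}\gamma_jL_{ij}^2R_{ij}^2\Big)^{1/2}\le E(v)\max_i\Lambda_i.\qquad∎$$

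**Theorem 2.** The following hold on every network.

(a) If $\rho(\gamma)>1240$, then $\gamma$ has a trap, and so is not safe.

(b) If $\rho(\gamma)>32+16\sqrt{\log_2B}$, then $\gamma$ has a steady trap, and so is not steady-safe.

*Proof.* Part (a) follows from Lemmas 1, 3, and 4.

For (b), suppose there is no steady trap. Links with $R_{ij}\le3$ contribute at most 36 to $\Lambda_i^2$, by Lemma 2(a). For $k\ge2$, links with $2^k\le R_{ij}<2^{k+1}$ contribute at most 64, by Lemma 2(b). Since $R_{ij}\le2B$, at most $\log_2B$ such ranges occur. Thus $\Lambda_i\le6+8\sqrt{\log_2B}$, and Lemma 4 applies. ∎

### C. Consequences for Local Rules

One agent can take longer steps if its neighbors take shorter ones. We therefore compare stepsize vectors by their harmonic means.

**Corollary 1.** If $\gamma$ is safe, then $\sum_i1/\gamma_i^*\le C\sum_i1/\gamma_i$, where one may take:

(a) $C=620$ on every network;

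(b) $C=10$ if $L_{ii}\ge L_{ij}$ for all $i,j$;

(c) $C=(1+2\bar D)/\max\{1,2\bar D\}$ if $L_{ii}\ge\sum_{j\ne i}L_{ij}$ for all $i$. Here $\bar D=\sum_{i,j}L_{ij}D_{ij}/\sum_{i,j}L_{ij}$.

*Proof.* Take $v=\mathbf 1$, so that $\sum_i1/\gamma_i^*=\frac12v^TMv=(\frac12+\bar D)\sum_{i,j}L_{ij}$. Part (a) follows from Theorem 2(a). In (b) no link is leading, so (4) applies.

For (c), use Lemma 2(c) with $d=D$, with $h_{ij}=(1-\epsilon)L_{ij}$ for $i\ne j$, and with $h_{ii}=-\sum_{j\ne i}L_{ij}$. Letting $\epsilon\to0$ gives $E(v)\ge\bar D\sum_{i,j}L_{ij}$. Lemma 2(a) gives $E(v)\ge\frac12\sum_{i,j}L_{ij}$. ∎

Rule (1) requires an agent to know how late its own messages arrive. Dropping this requirement costs one power of the delay in the worst case.

**Corollary 2.** The rule $\gamma_i<2/\sum_jL_{ij}(1+2D_{ij}+2D_{ij}^2)$ is safe on every network. Conversely, consider any rule that is safe on every network and computes $\gamma_i$ from $L$ and the incoming delays $(D_{ij})_j$ alone. On two agents with fixed $L$, $L_{12}>0$, $D_{12}=d$, and $D_{21}=0$, it has $\gamma_1=O(d^{-2})$. In contrast, $\gamma_1^*$ and $\gamma_2^*$ are of order $d^{-1}$.

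*Proof.* The first claim follows from Theorem 1 and

$$v^TMv=\sum_{i,j}L_{ij}(1+2D_{ij})v_iv_j\le\sum_iv_i^2\sum_jL_{ij}\frac{(1+2D_{ij})^2+1}2.$$

For the converse, $\gamma_2$ does not depend on $d$, and Lemma 2(b) gives $\gamma_1\gamma_2L_{12}^2\le16/d^2$ for $d\ge4$. ∎

### D. Comparison to Existing Works

**Remark 1.** The conditions in [1], [3]–[6] are sufficient ones. Theorem 2(a) shows that, under the assumptions of [1], no analysis can multiply all the bounds in (1) by more than an absolute constant, even on one specially chosen network. We have not optimized the constant. For moderate $B$, part (b) gives the smaller numerical bound.

**Remark 2.** Goujaud, Dieuleveut, and Taylor [11] disprove convergence by prescribing a cycle and interpolating a problem through it, and they use cycles on roots of unity in [12]. Appendix I adapts this approach, with the interpolation carried by the constraint sets. The underlying condition is a strict form of cyclic monotonicity [13]. Inequality (6) below is of Zames–Falb type [14]. The new ingredients are the decomposition in Lemma 4 and the construction in Appendix II.

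## IV. An Example with Constant Delays

We now show that Theorem 2(b) has the right order. In particular, Theorem 2(a) cannot be proved with steady schedules.

Take a center $0$ and leaves $j=1,\dots,J$. Let $L_{0j}=L_{j0}=2^{-j}$ and $D_{0j}=2^j-1$, with all other entries zero. Then $J=\log_2(B+1)$, $\gamma_0^*=2/J$, and $\gamma_j^*=2$.

**Theorem 3.** On this network, $\gamma=\frac15\sqrt{\log_2(B+1)}\,\gamma^*$ is steady-safe.

*Proof.* Restrict each block to the affine hull of $X_i$, which does not change the iterates. By Assumption 1, $f$ is affine in $x_0$ and jointly affine in the leaves. So on $X$ it equals $\sum_j\langle x_0,A_jx_j\rangle$ plus an affine function, with $\|A_j\|\le2^{-j}$.

Fix $T\ge2^J$, and modify the run by stopping the center at time $T$ while the leaves continue. Set $x(t)=x(0)$ for $t<0$. Define

$$\sigma_i^2=\sum_{t<T+2^J}\|s_i(t)\|^2,\qquad C_j(k)=\sum_t\langle s_0(t+k),A_js_j(t)\rangle,\qquad h_j=d_{0j}+1\le2^j.$$

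Below, $O(1)$ means bounded independently of $T$. Expanding $f$ exactly along each step, using (2), and summing gives

$$E(\sigma)\le O(1)+\sum_j\sum_{k=0}^{h_j-1}C_j(k).\tag{5}$$

Fix $j$, write $h=h_j$, and put $\delta_i(t)=x_i(t)-x_i(t-h)$. For $t\ge h$, firm nonexpansiveness of the projection gives $\|\delta_j(t+1)\|^2\le\langle\delta_j(t+1),\delta_j(t)-\gamma_jA_j^T\delta_0(t)\rangle$. Hence

$$2\gamma_j\langle\delta_0(t),A_j\delta_j(t+1)\rangle\le\|\delta_j(t)\|^2-\|\delta_j(t+1)\|^2.$$

Summing over $t$ and expanding each $\delta$ into steps yields

$$\sum_{k=0}^{h-1}\sum_{a=1}^hC_j(k-a)\le O(1).\tag{6}$$

The $j$th term of (5) is therefore at most $O(1)+\sum_t\langle z_j(t),A_js_j(t)\rangle$, where

$$z_j(t)=\sum_{k=0}^{h-1}\Big[s_0(t+k)-\frac1h\sum_{a=1}^hs_0(t+k-a)\Big].$$

The sequence $z_j$ vanishes for $t\ge T+2^J$. With $\iota=\sqrt{-1}$, the filter taking $s_0$ to $z_j$ has gain

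$$\Big|\sum_{k=0}^{h-1}e^{\iota k\omega}\Big|\,\Big|1-\frac1h\sum_{a=1}^he^{-\iota a\omega}\Big|\le\min\{4^j|\omega|,\,2\pi/|\omega|\},\qquad0<|\omega|\le\pi.$$

Summing two geometric series gives $\sum_j\min\{2^j|\omega|,2\pi/(2^j|\omega|)\}^2\le16\pi/3<17$. By Parseval's identity, $\sum_j4^{-j}\sum_t\|z_j(t)\|^2\le17\sigma_0^2$. Thus

$$E(\sigma)\le O(1)+\sqrt{17}\,\sigma_0\Big(\sum_{j\ge1}\sigma_j^2\Big)^{1/2}.$$

Since $\gamma_0\gamma_j=4/25<4/17$, this bounds $\sigma$ independently of $T$. The original run therefore has square summable steps, and it converges as in Theorem 1. ∎

## V. Conclusions

On every network, the safe fixed stepsizes of Algorithm 1 include $\{\rho<2\}$ and are contained in $\{\rho\le1240\}$. The local rule of [1] reaches the boundary of the first set. For steady schedules, the largest gap over networks has order $\sqrt{\log B}$. These are worst-case statements about constrained nonconvex problems. We have not determined the best constant, or the safe stepsizes when problems are required to be convex, unconstrained, or to have scalar blocks.

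## Appendix I: Proof of Lemma 2

We call a negative partial gradient a *force*. Consider one agent with stepsize $\gamma$. Let $y(t)\in\mathbb R^d$ be periodic with set of values $Y$, and let $p(t)\in\mathbb R^d$ take finitely many values. Put

$$q(t)=p(t)-(y(t+1)-y(t))/\gamma.$$

We say that $p$ *sustains* $y$ if there are $g:Y\to\mathbb R$ and $t_0\ge0$ such that, for all $t\ge t_0$, the point $y(t+1)$ is the unique minimizer of $g-\langle q(t),\cdot\rangle$ on $Y$.

**Lemma 5.** Suppose that $p$ sustains $y$. Then there are a polytope $\mathcal P\subset\mathbb R^d\times\mathbb R^2$, a vector $b\in\{0\}\times\mathbb R^2$, and points $\hat y(t)\in\mathcal P$ with first component $y(t)$ such that

$$\Pi_{\mathcal P}\big[\hat y(t)+\gamma(p(t),0)-\gamma b+e\big]=\hat y(t+1)$$

for all $t\ge0$ and all $e$ in a fixed neighborhood of zero.

*Proof.* The first extra coordinate handles the times before $t_0$. Let $z(t)=Z\max\{0,t_0+1-t\}^2$. Let $g_1$ be convex and piecewise linear, with slope $2Z(t_0+1-t)/\gamma$ on $[z(t+1),z(t)]$ for $0\le t\le t_0$. The number $q_1(t)=(z(t)-z(t+1))/\gamma$ equals $Z(2(t_0-t)+1)/\gamma$ for $t\le t_0$, and is zero afterwards. Comparing slopes shows that $z(t+1)$ uniquely minimizes $g_1(z)-q_1(t)z$ among the values of $z$, with a margin proportional to $Z^2$.

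Set $\tilde y=(y,z)$, $\tilde q=(q,q_1)$, and $\tilde g=g+g_1$. For large $Z$ and every $t\ge0$, the point $\tilde y(t+1)$ uniquely minimizes $\tilde g-\langle\tilde q(t),\cdot\rangle$ among the values of $\tilde y$. Indeed, competitors with a different $z$ lose by the margin above. Competitors with the same $z$ exist only for $t\ge t_0$, where the hypothesis applies.

Now put $\hat y=(\tilde y,\epsilon\tilde g(\tilde y))$ and $b=(0,0,1/\epsilon)$. Let $\mathcal P$ be the convex hull of the finitely many points $\hat y(t)$. For $e=0$, the point being projected, minus $\hat y(t+1)$, equals $(\gamma\tilde q(t),-\gamma/\epsilon+O(\epsilon))$. Its inner product with $\hat y(t')-\hat y(t+1)$ is

$$\gamma\big[\langle\tilde q(t),\tilde y(t')-\tilde y(t+1)\rangle-\tilde g(\tilde y(t'))+\tilde g(\tilde y(t+1))\big]+O(\epsilon^2).$$

For small $\epsilon$ this is negative whenever the two points differ. These finitely many strict inequalities identify the projection, and they persist for small $e$. ∎

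Identify $\mathbb R^2$ with $\mathbb C$. For a periodic function $\phi$, let $\bar\phi$ denote its mean.

**Lemma 6.** Let $v>0$ and $\mu\in\mathbb R$. Let $\phi:\mathbb Z\to\mathbb R$ have period $m$ and satisfy

$$\phi(t+1)-\phi(t)+\mu>0\ \text{ for all }t,\qquad\bar\phi-\mu=v/\gamma.\tag{7}$$

Let $\omega=2\pi/K$, where $K\to\infty$ through multiples of $m$. Suppose that $p$ takes finitely many values and, uniformly in $t\ge t_0$,

$$p(t)=e^{\iota\omega t}\big(\mu/\omega+\iota\phi(t)+o(1)\big).\tag{8}$$

Then $p$ sustains $y(t)=v\omega^{-1}e^{\iota\omega t}$ for large $K$.

*Proof.* Averaging (7) gives $\mu>0$. With $\xi=\phi-\bar\phi$, we have $q(t)=e^{\iota\omega(t+1)}(\mu/\omega+\iota\xi(t)+o(1))$. Since $\xi$ has mean zero, there is an $m$-periodic $G$ with $G(t+1)-G(t)=(\xi(t)+\xi(t+1))/2$. Define $g(y(t+1))=vG(t)$.

For $0<|k|\le K/2$, the value of $g-\langle q(t),\cdot\rangle$ at $y(t+1+k)$ exceeds its value at $y(t+1)$ by $v$ times

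$$G(t+k)-G(t)+\mu\frac{1-\cos\omega k}{\omega^2}-\Big\langle\iota\xi(t)+o(1),\frac{e^{\iota\omega k}-1}{\omega}\Big\rangle.$$

This is at least $2\mu k^2/\pi^2-O(|k|)$. It is therefore positive for $|k|>k_0$, with $k_0$ independent of $K$.

For $|k|\le k_0$ it tends uniformly to $G(t+k)-G(t)+\mu k^2/2-\xi(t)k$. This limit equals $\int_t^{t+k}(\chi(u)-\chi(t))\,du$, where $\chi$ linearly interpolates the sequence $\mu t+\xi(t)$. By (7), $\chi$ is strictly increasing, so the limit is positive for either sign of $k$. ∎

*Proof of Lemma 2.* Take a Hermitian matrix $H$ with $|H_{ij}|\le L_{ij}$, the objective $\frac12y^*Hy$, and a steady schedule. For $t\ge B$, the forces are

$$p_i(t)=-\sum_jH_{ij}y_j(t-d_{ij}).$$

If they sustain every block of a nonconstant periodic trajectory, then applying Lemma 5 to each agent gives a steady trap. Unspecified entries of $H$ and $d$ are zero, and unused agents have $X_i=\{0\}$.

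(a) Suppose that $\Gamma Lv=\lambda v$ with $\lambda>2$ and $v\ne0$. Take $H=L$ and $y(t)=(-1)^tv$. Then $\gamma_iq_i(t)=(\lambda-2)y_i(t+1)$, so each block is sustained with $g=0$. This gives a steady trap, a contradiction. The two stated consequences follow from $\|\Gamma^{1/2}L\Gamma^{1/2}\|\le2$.

(b) Suppose the inequality fails. Put $\omega=\pi/R$, so that $\tan\omega\le4/R$. There is a positive unit vector $(u_j)$, indexed by the $j$ with $R_{ij}\ge R$, such that $u_j\tan\omega\le\sqrt{\gamma_i\gamma_j}L_{ij}$. Choose admissible delays with $d_{ij}+d_{ji}=R$, and set

$$y_i(t)=\sqrt{\gamma_i}\,e^{\iota\omega t},\qquad y_j(t)=u_j\sqrt{\gamma_j}\,e^{\iota\omega t},\qquad H_{ij}=-\frac{\iota u_j\tan\omega}{\sqrt{\gamma_i\gamma_j}}\,e^{\iota\omega d_{ij}}.$$

Because $\omega R=\pi$, the conjugate $H_{ji}$ is given by the same formula with $d_{ji}$ in place of $d_{ij}$. Each agent $k$ in this star has $\gamma_kp_k(t)=\iota\tan\omega\,y_k(t)$ for $t\ge B$. Hence $\gamma_kq_k(t)=(\sec\omega-1)y_k(t+1)$, and again $g=0$ works.

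(c) Suppose the inequality fails. Both sides are additive over the connected components of the graph of $h$, so it fails on one component. Use only that component, and scale $h$ down until equality holds. Take $y_i(t)=v_i\omega^{-1}e^{\iota\omega t}$ and $H_{ij}=h_{ij}e^{\iota\omega\alpha_{ij}}$, with $\alpha$ real and antisymmetric. Then (8) holds with

$$\mu_i=-(hv)_i>0,\qquad\phi_i\equiv\sum_jh_{ij}v_j(d_{ij}-\alpha_{ij}).$$

Condition (7) becomes

$$\sum_jh_{ij}v_iv_j\alpha_{ij}=\sum_jh_{ij}(1+d_{ij})v_iv_j-v_i^2/\gamma_i\quad\text{for each }i.$$

The right sides sum to zero, so a flow on a spanning tree solves these equations. Lemma 6 then gives a steady trap. ∎

## Appendix II: Proof of Lemma 3

Agent $i$ will travel around a large circle, pulled by neighbors that stay ahead of it on average. Each such neighbor moves on an antiprism with vertices $V_k$. In round $k$ it runs from $V_{k-1}$ almost to $V_{k+1}$, and then slides back to $V_k$. The delays postpone the moment at which agent $i$ sees the backward motion. Each neighbor does this on its own time scale, so the pulls add.

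**Lemma 7.** For each integer $n\ge1$ there is a function $\phi_n$ of period $m=40n$ satisfying

$$\bar\phi_n\ge\frac{n^2}{27},\qquad\phi_n(t+1)-\phi_n(t)+\frac n{160}>-\frac n{20},\tag{9}$$

with the following property. Let $R_{ij}\ge34n$ and $y_i(t)=\omega^{-1}e^{\iota\omega t}$, where $\omega=2\pi/K$ and $K$ is a large multiple of $2m$. Let the block $x_j=(u,z)\in\mathbb C\times\mathbb R$ enter $f$ only through $-\ell\langle y_i,u\rangle$, with $\ell>0$. Then $X_j$, $x_j(0)$, $T^j$, $\tau_{ij}$, and $\tau_{ji}$ can be chosen, as permitted in a trap, so that the force of $j$ on $i$ is periodic and equals

$$\gamma_j\ell^2e^{\iota\omega t}\Big(\frac n{160\,\omega}+\iota\phi_n(t)+o(1)\Big)\tag{10}$$

uniformly in $t$. Sufficiently small errors in $x_j(0)$ and in agent $j$'s gradients leave $x_j(km)$ unchanged for all $k\ge1$.

*Proof.* **Step 1: the polytope and the schedule.** Put $\Delta=n^2/4$ and $\beta_\nu=\nu+\frac12+\frac n{20}$. Let $\mathcal P$ be the convex hull of the points

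$$V_k=\Big(\frac{\Delta}{m\omega}e^{\iota\omega(km-\beta_0)},\ (-1)^k\frac{5n^2}2\Big),\qquad k\in\mathbb Z.$$

Take $X_j=\gamma_j\ell\,\mathcal P$. In the variable $w=x_j/(\gamma_j\ell)$, an update is $w\mapsto\Pi_{\mathcal P}[w+(y_i,0)]$. Start at $w=V_{-1}$.

Write $34n=d+d'$ with integers $0\le d\le D_{ji}$ and $0\le d'\le D_{ij}$. Round $k$ consists of the times $km+t$ with $0\le t<m$. In this round agent $j$ makes updates $\nu=0,\dots,6n-1$, and update $\nu$ uses $y_i(km+\nu)$. It takes place at time $km+\nu$ if $\nu<n$, and at time $km+\nu+d$ otherwise. Agent $i$ reads with

$$\tau_{ij}(km+t)=km+\max\{\min\{t,n+d\},\,t-d'\}.$$

All read times are nondecreasing and obey the delay bounds. Agent $j$ idles for at most $\max\{d,d'\}\le B$ consecutive times.

Let $w_\nu$ be the state after $\nu$ updates of the round. At time $km+t$, agent $i$ sees $w_{\nu(t)}$, where

$$\nu(t)=t\ \ (t\le n),\qquad\nu(t)=n\ \ (n\le t\le35n),\qquad\nu(t)=t-34n\ \ (35n\le t\le m).$$

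By symmetry all rounds are alike, provided that $w_0=V_{k-1}$ leads to $w_{6n}=V_k$. We prove this next.

**Step 2: a planar iteration.** First replace $\mathcal P$ by the triangle with vertices $V_{k-1},V_k,V_{k+1}$. In barycentric coordinates, an update depends continuously on the Gram matrix of the vectors $V_{k\pm1}-V_k$ and on their inner products with $(y_i(km+\nu),0)$. These inner products are

$$\frac{\Delta}{m\omega^2}\big[\cos\omega(\beta_\nu\mp m)-\cos\omega\beta_\nu\big]\ \longrightarrow\ \Delta(\pm\beta_\nu-20n).$$

As $K\to\infty$, the iteration thus tends to the planar iteration

$$W_{\nu+1}=\Pi_{\mathcal T}[W_\nu+(\beta_\nu,n)],\qquad W_0=(-\Delta,0).$$

Here $\mathcal T=\{(a,c):c\ge0,\ |a|+c/20\le\Delta\}$. Its vertices $(\pm\Delta,0)$ and $(0,5n^2)$ correspond to $V_{k\pm1}$ and $V_k$.

Without projection the iterates would be

$$U_\nu=(-n^2/4+\nu^2/2+n\nu/20,\ n\nu).$$

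These satisfy every constraint of $\mathcal T$ except possibly $a+c/20\le\Delta$. Use the orthogonal coordinates $\lambda=a+c/20$ and $\psi=c-a/20$. Since $0<\beta_\nu<7n$ for $\nu<6n$, each unprojected step increases both coordinates, and it increases $\psi$ by less than $n$. We claim that

$$\lambda(W_\nu)=\min\{\lambda(U_\nu),\Delta\},\qquad\psi(W_\nu)=\min\{\psi(U_\nu),5n^2\}.$$

These formulas describe the iteration projected onto the quadrant $\{\lambda\le\Delta,\psi\le5n^2\}$, which contains $\mathcal T$. Each resulting point either is $U_\nu\in\mathcal T$ or lies on the edge from $(\Delta,0)$ to $(0,5n^2)$. So the two projections agree, which proves the claim.

Let $a_\nu=\frac{400}{401}(\lambda(W_\nu)-\psi(W_\nu)/20)$ be the first coordinate of $W_\nu$. We have $\lambda(U_n)=0.35n^2$ and $\psi(U_n)=0.985n^2$. It follows that

$$a_\nu\ge-\frac{n^2}4,\qquad a_n>\frac{n^2}5,\qquad a_\nu\ge0\ \ (\nu\ge n),\qquad a_{\nu+1}-a_\nu>-\frac n{20}.\tag{11}$$

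Also, $\psi(U_{6n})=5.0975n^2>5n^2$. The last update therefore truncates both coordinates strictly, so its residual lies in the interior of the normal cone at $(0,5n^2)$. By continuity, $w_{6n}=V_k$ exactly for large $K$.

**Step 3: the other vertices are irrelevant.** Rotate $\mathbb C$ so that $V_k$ has argument zero. The $\mathbb C$-component of $w_\nu$ is then

$$\Delta/(m\omega)+\iota a_\nu+o(1).\tag{12}$$

Consider the residual $\zeta=w_\nu+(y_i(km+\nu),0)-w_{\nu+1}$. Its $\mathbb C$-component has argument $\omega(\beta_\nu-a_{\nu+1}+a_\nu+o(1))$. Since $|a_{\nu+1}-a_\nu|\le\|(\beta_\nu,n)\|<8n$, this argument is less than $m\omega$ in absolute value.

Thus $V_k$ uniquely maximizes $\langle\zeta,\cdot\rangle$ among the vertices at its height. At the other height, only $V_{k\pm1}$ can be maximizers. The projection onto the triangle is therefore also the projection onto $\mathcal P$. At the last update, $V_k$ is the unique maximizer over all vertices. Since projections are nonexpansive, small errors stay small during a round, and the last update erases them.

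**Step 4: the force.** Undoing the rotation in (12) gives (10) with

$$\phi_n(t)=a_{\nu(t)}-n\beta_t/160,\qquad0\le t\le m.$$

The values at $0$ and $m$ agree, because $a_0=-\Delta$ and $a_{6n}=0$. The second inequality in (9) follows from (11). The mean of $\beta_t$ over $0\le t<m$ is $20.05n$, so (11) also gives

$$\bar\phi_n\ge\Big(\frac{-1/4+34/5}{40}-\frac{20.05}{160}\Big)n^2>\frac{n^2}{27}.\qquad∎$$

*Proof of Lemma 3.* Fix $i$, and put

$$c_j=\gamma_jL_{ij}^2,\qquad m_j=\lfloor R_{ij}/34\rfloor,\qquad\Sigma=\gamma_i\sum_jc_jm_j^2.$$

Lemma 2(a) gives $\gamma_i\sum_jc_j\le4$, and hence $\Lambda_i\le34\sqrt\Sigma+66$. It suffices to construct a trap when $\Sigma\ge256$.

List the neighbors with $m_j\ge1$ in nonincreasing order of $c_jm_j$. By Lemma 2(b), the first contributes less than 1 to $\Sigma$. Let $P$ consist of the even positions, or of the odd positions other than the first, whichever contributes more. Let $S$ consist of the remaining listed neighbors, and write $\Sigma_P$ and $\Sigma_S$ for the two contributions. Each member of $P$ immediately follows a member of $S$, so

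$$\Sigma_P\ge\frac{\Sigma-1}2,\qquad\Sigma_S\le\frac{\Sigma+1}2,\qquad\sum_{j\in P}c_jm_j\le\sum_{j\in S}c_jm_j.\tag{13}$$

Let $y_i(t)=\omega^{-1}e^{\iota\omega t}$ with $\omega=2\pi/K$, where $K$ is a large common multiple of the numbers $80m_j$ for $j\in P$. Put $\ell_j=\sqrt\kappa L_{ij}$, with $\kappa\in(0,1]$ to be chosen. Each $j\in P$ follows Lemma 7 with $n=m_j$ and $\ell=\ell_j$.

The agents in $S$ offset the backward motions of those in $P$. Like agent $i$, they update at every time, and their links have no delay. For $j\in S$, put $\alpha_j=1+m_j/20$ and $v_j=\gamma_j\ell_jm_j/20$. Use the objective term $-\ell_j\langle e^{\iota\omega\alpha_j}y_i,y_j\rangle$ and the trajectory $y_j(t)=v_j\omega^{-1}e^{\iota\omega t}$. The force on $j$ has the form (8) with $\mu=\ell_j$ and $\phi\equiv\ell_j\alpha_j=\ell_j+v_j/\gamma_j$. By Lemma 6, it sustains $y_j$.

The total force on agent $i$ has the form (8) with

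$$\mu=\kappa\sum_{j\in P}\frac{c_jm_j}{160}+\kappa\sum_{j\in S}\frac{c_jm_j}{20},\qquad\phi(t)=\kappa\sum_{j\in P}c_j\phi_{m_j}(t)-\kappa\sum_{j\in S}\frac{c_jm_j\alpha_j}{20}.$$

By (9) and (13),

$$\phi(t+1)-\phi(t)+\mu>\frac\kappa{20}\Big(\sum_{j\in S}c_jm_j-\sum_{j\in P}c_jm_j\Big)\ge0.$$

Cauchy–Schwarz gives $\gamma_i\sum_jc_jm_j\le2\sqrt\Sigma$. Therefore

$$\frac{\gamma_i(\bar\phi-\mu)}\kappa\ \ge\ \frac{\Sigma_P}{27}-\frac{\Sigma_S}{400}-\frac{\gamma_i}{10}\sum_jc_jm_j\ \ge\ \frac{\Sigma-1}{54}-\frac{\Sigma+1}{800}-\frac{\sqrt\Sigma}5.$$

The last expression exceeds 1 at $\Sigma=256$ and increases thereafter. The left side does not depend on $\kappa$, so we can choose $\kappa\in(0,1]$ with $\bar\phi-\mu=1/\gamma_i$. By Lemma 6, the total force sustains $y_i$ for large $K$.

Fix such a $K$, and apply Lemma 5 to agent $i$ and the agents in $S$. Give all unused agents the set $\{0\}$. Now perturb $b$ and $x(0)$ slightly. By induction on time, agent $i$ and the agents in $S$ follow their prescribed trajectories exactly from time 1 on. Each agent in $P$ stays close to its trajectory and returns to it at the end of every round. Agent $i$ circles forever, so this is a trap. ∎

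## References

[1] M. Ubl and M. T. Hale, "Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes," arXiv:2203.11307, 2022.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.*, vol. 1, no. 4, 1991.

[4] Y. Zhou, Y. Liang, Y. Yu, W. Dai, and E. P. Xing, "Distributed proximal gradient algorithm for partially asynchronous computer clusters," *J. Mach. Learn. Res.*, vol. 19, 2018.

[5] L. Cannelli, F. Facchinei, G. Scutari, and V. Kungurtsev, "Asynchronous optimization over graphs: Linear convergence under error bound conditions," *IEEE Trans. Autom. Control*, vol. 66, no. 10, 2021.

[6] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585, 2021.

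[7] L. Massoulié, "Stability of distributed congestion control with heterogeneous feedback delays," *IEEE Trans. Autom. Control*, vol. 47, no. 6, 2002.

[8] Y. K. Cheung, R. Cole, and Y. Tao, "Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism," *SIAM J. Optim.*, vol. 31, no. 1, 2021.

[9] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson, "Delay-adaptive step-sizes for asynchronous learning," arXiv:2202.08550, 2022.

[10] Z.-Q. Luo and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem," *SIAM J. Optim.*, vol. 2, no. 1, 1992.

[11] B. Goujaud, A. Dieuleveut, and A. Taylor, "Counter-examples in first-order optimization: A constructive approach," arXiv:2303.10503, 2023.

[12] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

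[13] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, vol. 17, no. 3, 1966.

[14] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, 1968.
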